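# How Much Reweighting Survives Interpolation? A Fourth-Root Law for Two-Layer Networks on Nearly Orthogonal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kernel regime, a network trained to zero loss forgets its sample weights and ends at the same model as ERM. We determine how much is remembered once the network learns features. Our setting is a wide two-layer network with a centered activation, trained by small-step gradient descent on the squared loss over many nearly orthogonal inputs. The weights may change adaptively within any fixed factor of uniform. For every such algorithm and every fixed strength of feature learning, we derive the limiting predictor. Its coefficients are the labels plus a multiple of a rotated copy of the labels, and the weights enter only through the rotation. We prove that no such algorithm can raise the average influence of a group holding a fraction $\beta$ of the data above $O(\beta^{-1/4})$. For nonlinear activations, importance weighting attains this order at a suitable output scale. Finally, we consider a high-dimensional limit with equally strong core and spurious features, and a class of activations that includes the centered ReLU and erf. There the sample size needed for small worst-group error scales as $\beta^{-3/2}$ for the best reweighting algorithm run to convergence, against $\beta^{-2}$ for ERM and $O(\beta^{-1})$ with early stopping.

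## 1 Introduction

Overparameterized networks can be accurate on average and still fail on rare groups. The usual remedy is to give those groups more weight in the loss, either statically, as in importance weighting (IW; Shimodaira, 2000), or adaptively, as in Group DRO (Sagawa et al., 2020a). Much of the benefit disappears when training runs to zero loss (Byrd & Lipton, 2019; Sagawa et al., 2020a).

Anonymous (n.d.), the starting point of this work, explained this in the kernel regime; see also Zhai et al. (2023). There the parameters move in a fixed subspace containing only one interpolator, so reweighting ends where empirical risk minimization (ERM) does. The argument is silent about networks whose features move, and the experiments in that paper suggest that something is missing. On Waterbirds, at 100% training accuracy, ERM has worst-group accuracy 56.3% and IW has 67.6%. Early-stopped IW has 83.7%. The weights seem to be forgotten only in part.

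In this work, we ask how large the surviving part can be. We answer the question for wide two-layer networks with a centered activation, trained with the squared loss and small steps on nearly orthogonal inputs, with weights within a fixed factor of uniform. Away from the training points, the trained network acts as a multiple of $\sum_i c_i\langle x_i,x\rangle$, where

$$c=Y+\chi RY .$$

Here $Y$ is the label vector and $\chi$ is an explicit constant. The matrix $R$ is a rotation accumulated along the path of the training outputs, and it is the identity for ERM. The effect of the weights vanishes when feature learning is very weak and also when it is very strong, so neither limit reveals it.

We then optimize this formula over algorithms. On a group holding a fraction $\beta$ of the samples, the average of $|c_i|$ is $O(\beta^{-1/4})$, however the individual weights are scheduled. Plain IW reaches this order. In a high-dimensional spurious-correlation model, and for activations such as the centered ReLU, this gives matching bounds on the worst-group error. When the core and spurious features are equally strong, the exponent in the sample complexity lies exactly halfway between those of ERM and early stopping.

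Two lessons follow in this setting: (i) the output scale of the network decides whether the weights survive, and the best scale depends on the group size; (ii) no refinement of a bounded weight schedule can replace early stopping.

### 1.1 Related work

**Reweighting and interpolation.** Besides the kernel results above, Xu et al. (2021) analyzed the fading effect of weights through max-margin limits. Sagawa et al. (2020b) traced poor worst-group accuracy to the memorization of minority samples. Weights can be made to matter by changing the loss (Kini et al., 2021; Wang et al., 2022; Lu et al., 2022), and Lai & Muthukumar (2024) sharply analyzed cost-sensitive linear interpolators. The scalings $\beta^{-2}$ and $\beta^{-1}$ appear for linear classifiers in Wang et al. (2022). We keep the loss unchanged, and our contributions are the formula for $c$, the ceiling over all schedules, and the intermediate exponent.

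**Dynamics beyond the kernel regime.** The output scale governs the passage from lazy training to feature learning (Chizat et al., 2019). Commuting parametrizations follow mirror flows (Li et al., 2022), so their interpolators ignore the weights. Local effects of training order have been described by Lie brackets (Rukhovich et al., 2025; Sweeney, 2026), whereas we compute the effect of a whole trajectory. On orthogonal or nearly orthogonal data, earlier work studied unweighted training at small initialization or in the max-margin limit (Boursier et al., 2022; Frei et al., 2023), and convergence rates (Dana et al., 2025). Hyperbolic structure in linear networks is well known (Saxe et al., 2014; Bordelon & Pehlevan, 2022). Our matrix $R$ is the classical Thomas–Wigner rotation of a product of Lorentz boosts (Wigner, 1939).

## 2 Preliminaries

The training inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, with labels $y_i\in\{\pm1\}$. Write $X=(x_1,\dots,x_n)$, $Y=(y_1,\dots,y_n)^\top$ and $G=X^\top X$. We use $\|\cdot\|$ for the Euclidean and spectral norms.

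### 2.1 Two-layer networks

We train both layers of

$$f(x)=\frac{\kappa}{m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad w_j^{(0)}\sim\mathcal N(0,I_d),\quad a_j^{(0)}\sim\mathcal N(0,\tau^2),$$

with independent initial parameters. We allow $\tau=0$, the output initialization of Anonymous (n.d.). Let $Z$ be a standard Gaussian variable.

**Assumption 1.** *The activation $\sigma$ is Lipschitz. Outside a finite set $\mathcal K$ it is differentiable, and $\sigma'$ is Lipschitz on each component of $\mathbb R\setminus\mathcal K$. Moreover, $\mathbb E\sigma(Z)=0$, $\mathbb E\sigma(Z)^2=1$ and $\mu:=\mathbb E\sigma'(Z)\neq0$.*

On $\mathcal K$ we take $\sigma'$ to be the left derivative. Define

$$\rho=\mathbb E\sigma'(Z)^2,\qquad \lambda=1+\rho\tau^2,\qquad \gamma=\frac{\sqrt{\rho n}}{\lambda\kappa}.$$

The Gaussian Poincaré inequality gives $\rho\ge1$, with equality only for linear $\sigma$. After centering and normalization, ReLU has $\rho=\pi/(\pi-1)\approx1.47$, and erf has $\rho=2/(\sqrt5\arcsin\frac23)\approx1.23$.

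We call $\gamma$ the *feature learning strength*. It is set through the output scale $\kappa$. The kernel scaling $\kappa=\sqrt m$ sends $\gamma$ to zero as the width grows.

### 2.2 Reweighting algorithms

For a probability vector $q$, let $\hat{\mathcal R}_q(f)=\frac12\sum_iq_i(f(x_i)-y_i)^2$, and write $\hat{\mathcal R}$ when $q$ is uniform. We index the steps by $t\in\eta\mathbb N=\{0,\eta,2\eta,\dots\}$ and update

$$\theta^{(t+\eta)}=\theta^{(t)}-\eta\,\frac{mn}{\lambda\kappa^2}\,\nabla_\theta\hat{\mathcal R}_{q^{(t)}}(f^{(t)}).$$

The factor after $\eta$ only fixes the unit of time. Put $\omega_i(t)=nq_i^{(t)}$ and $\Omega(t)=\operatorname{diag}(\omega_i(t))$, held constant between steps. Let $\Pi$ be the orthogonal projection onto the span of the training inputs.

**Assumption 2.** *For a constant $B$, we have $1/B\le\omega_i(t)\le B$ for all $i$ and $t$. The weights may be any measurable function of the data and of $(a_j^{(0)},\Pi w_j^{(0)})_{j\le m}$.*

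In particular, the weights may depend on all past training outputs, and they need not converge. ERM has $\Omega=I$. IW gives every group the same total weight. Group DRO spreads a weight $g_k$ evenly over group $k$. At each step it multiplies $g_k$ by $\exp(\nu\eta\hat{\mathcal R}_k)$, where $\hat{\mathcal R}_k$ is the training risk of the group, and renormalizes.

## 3 Implicit biases beyond the kernel regime

We first describe a solvable surrogate and then show that the network follows it for all time. Proofs are in Appendix A.

### 3.1 A linear surrogate

Here is the intuition. Fix a neuron with output weight $a$ and activations $v\in\mathbb R^n$ on the training set, and let $u$ be the weighted residual. For nearly orthogonal inputs,

$$\dot a=u^\top v,\qquad \dot v_i\approx a\,\sigma'(\langle w,x_i\rangle)^2u_i .$$

Each preactivation moves by only about $n^{-1/2}$, but the $n$ movements together change $a$ by a constant. In sums over samples, the factors $\sigma'^2$ average to $\rho$. This leaves the linear system $\dot a=u^\top v$, $\dot v=\rho au$, whose solution is a product of Lorentz boosts. Such a product is a single boost times a rotation. The training outputs determine the boost, but they do not see the rotation.

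To make this precise, let $\bar Y=\gamma Y/\sqrt n$. For $p\in\mathbb R^n$ write $p_0=\sqrt{1+\|p\|^2}$. Define $p(t)$ and $R(t)$ by

$$\dot p=p_0\,\Omega(t)\,r,\qquad r=\bar Y-p_0p,\qquad p(0)=0,\tag{1}$$

$$\dot R=RA,\qquad A=\frac{p\dot p^\top-\dot pp^\top}{p_0(1+p_0)},\qquad R(0)=I.\tag{2}$$

Since $A$ is antisymmetric, $R$ is a rotation.

**Proposition 1.** *Under Assumption 2, we have $0\le y_ip_i\le\gamma/\sqrt n$ and $\int_0^\infty r^\top\Omega r\,dt\le\gamma^2/2$. Also $\|r\|+\|\dot p\|+\|\dot R\|\le Ce^{-t/B}$, where $C$ depends only on $\gamma$ and $B$. In particular $R$ converges, and*

$$p(\infty)=\bar Y/p_0^*,\qquad (p_0^*)^2=\tfrac12\big(1+\sqrt{1+4\gamma^2}\big).$$

We define the *influence vector*

$$c(t)=\frac{\sqrt n}{\gamma}\Big(p_0p+\frac{\rho-1}{\lambda}Rp\Big),\qquad c(\infty)=Y+\chi R(\infty)Y,\qquad\chi=\frac{\rho-1}{\lambda p_0^*}.\tag{3}$$

### 3.2 Nonlinear networks

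Training never changes or reads the components $(I-\Pi)w_j^{(0)}$. Let $\mathbb E_\perp$ denote expectation over them.

**Theorem 2 (Implicit bias).** *Fix $\sigma$ satisfying Assumption 1, and fix $\tau\ge0$, $\gamma>0$ and $B$. There is a constant $C$, and for each $\delta>0$ an $\varepsilon_0>0$, with the following property. Suppose that*

$$\varepsilon:=\|G-I\|+n^{-1/10}+\eta\le\varepsilon_0,\qquad m\ge n^5 .$$

*Then, with probability at least $1-C/n$ over $(a_j^{(0)},\Pi w_j^{(0)})_j$, all algorithms satisfying Assumption 2 have the following properties.*

*(i) The parameters converge. At every step, $\hat{\mathcal R}(f^{(t)})\le Ce^{-t/C}$ and $\|f^{(t)}(X)-\frac{\sqrt n}{\gamma}p_0p\|\le\delta\sqrt n$.*

*(ii) For each $t\in\eta\mathbb N\cup\{\infty\}$ there is a vector $\hat c$ with $\|\hat c-c(t)\|\le\delta\sqrt n$ such that, for every unit vector $x$,*

$$\mathbb E_\perp\Big|f^{(t)}(x)-\frac{\mu^2}{\rho}\sum_{i=1}^n\hat c_i\langle x_i,x\rangle\Big|\le C\sqrt n\,\big(\|X^\top x\|^2+m^{-1/2}\big).\tag{4}$$

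The bound (4) is meant for test points that are weakly correlated with the training set, as fresh samples in high dimension are. The network is not lazy: the proof shows that the Gram matrix of its hidden features moves from about $I$ to about $I+\lambda pp^\top$, however large the width.

Under ERM, $p$ stays parallel to $Y$. Hence $R=I$, and $c(\infty)$ is proportional to $Y$ for every $\gamma$. Reweighting bends the path of $p$. It reaches the same endpoint, but it can leave a different rotation behind.

Group DRO is covered without any clipping of its weights.

**Corollary 3.** *Fix $\sigma,\tau,\gamma$ as above, any $\nu>0$, the group fractions, and positive initial group weights. There is a $B$ such that, for small enough $\varepsilon$ and on the event of Theorem 2, Group DRO coincides with an algorithm satisfying Assumption 2.*

## 4 How much can reweighting help?

In this section, $R$ and $c$ denote the values at $t=\infty$.

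### 4.1 A ceiling for all algorithms

An arbitrary rotation could concentrate all of $Y$ on a small group. One might hope to build such a rotation by switching among individual samples for a long time. The next theorem limits what any schedule can do.

**Theorem 4 (Fourth-root ceiling).** *There is an absolute constant $C_0$ such that, for all $n$, $\gamma$ and $B$, and all weights satisfying Assumption 2,*

$$\max_i|(RY)_i-y_i|\le C_0\gamma .\tag{5}$$

*Consequently, every set $\mathcal D$ of $\beta n$ samples satisfies*

$$\frac1{|\mathcal D|}\sum_{i\in\mathcal D}|c_i|\le\rho+(\rho-1)\min\Big\{C_0\sqrt\gamma,\frac1{\sqrt{\gamma\beta}}\Big\}\le\rho+(\rho-1)\sqrt{C_0}\,\beta^{-1/4}.\tag{6}$$

The key step is a potential function that bounds the total variation of every coordinate of $p$, uniformly over schedules.

Since $\chi\le(\rho-1)\min\{1,\gamma^{-1/2}\}$, the theorem also gives

$$\|c-c_{\rm ERM}\|\le(\rho-1)\min\{C_0\gamma,\,2\gamma^{-1/2}\}\sqrt n .$$

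For small $\gamma$ the rotation is small, in agreement with Anonymous (n.d.). For large $\gamma$ the rotated term has a small coefficient. By (6), the order $\beta^{-1/4}$ is possible only when $\gamma\asymp\beta^{-1/2}$.

### 4.2 Importance weighting reaches the ceiling

Consider a minority $\mathcal D_1$ of $\beta n$ samples and a majority $\mathcal D_2$. Suppose the weights are constant within each group, with values $\bar\omega_1(t)$ and $\bar\omega_2(t)$. Let $Y_k$ be $Y$ restricted to $\mathcal D_k$, padded with zeros and scaled to unit norm. Then $p=P_1Y_1+P_2Y_2$ moves in a plane, and $y_ic_i$ takes a single value $\bar c_k$ on $\mathcal D_k$. Let $\phi=\arcsin\sqrt\beta$.

**Theorem 5.** *Suppose that $\rho>1$, that Assumption 2 holds, and that $1<\bar\omega_1(t)/\bar\omega_2(t)\le w$ for all $t$. Let $\mathcal A$ be the region between the path of $(P_1,P_2)$ and the straight path of ERM, and let*

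$$\psi=\iint_{\mathcal A}\frac{dP_1\,dP_2}{(1+P_1^2+P_2^2)^{3/2}} .$$

*Then $R$ rotates $Y$ toward the minority by the angle $\psi$, and*

$$\bar c_1=1+\chi\frac{\sin(\phi+\psi)}{\sin\phi},\qquad\bar c_2=1+\chi\frac{\cos(\phi+\psi)}{\cos\phi},\qquad1<\frac{\bar c_1}{\bar c_2}<w .$$

*For IW with $\beta\le1/4$ and $\gamma=\beta^{-1/2}$, we have $\bar c_1\ge\frac{\rho-1}{40\lambda}\beta^{-1/4}$ and $1\le\bar c_2\le\rho$.*

Thus upweighting a group always survives in part and never in full. The angle $\psi$ is the solid angle of $\mathcal A$ seen from unit height above the origin.

### 4.3 Worst-group test error

We use a variant of the model of Sagawa et al. (2020b), with a core coordinate, a spurious coordinate and noise. A sample from group $k$ has a uniform label $y$ and input

$$x=\alpha y\,\bar x_k+\sqrt{1-\alpha^2}\,\xi,\qquad\bar x_k=\Big(\sqrt{\tfrac{1-\zeta}2},\,(-1)^k\sqrt{\tfrac{1+\zeta}2},\,0,\dots,0\Big).$$

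The noise $\xi$ is independent and uniform on the unit sphere of the last $d-2$ coordinates. The parameter $\zeta\in[0,1)$ is the excess strength of the spurious feature.

We draw $\beta n$ independent training samples from group 1 and $(1-\beta)n$ from group 2, and take the limit

$$n\to\infty,\quad d/n^2\to\infty,\quad m/d\to\infty,\quad m\ge n^5,\quad\eta\to0,\quad nd\alpha^4=N.\tag{7}$$

The quantities $N,\beta,\zeta,\gamma,\tau$ and $B$ stay fixed. Here $N$ is the sample size in units of $1/(d\alpha^4)$. Let $\mathrm{Err}=\max_k\Pr(yf(x)\le0\mid\text{group }k)$, and let $\Phi$ be the standard Gaussian distribution function.

**Theorem 6.** *Let $\sigma$ satisfy Assumption 1 with $1<\rho<2$, and let $\beta\le1/4$. There is a constant $C_1$, depending only on $\rho$ and $\tau$, for which the following hold in the limit (7), with $o(1)$ understood in probability.*

*(a) For every $\gamma$, ERM run to convergence has*
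$$\mathrm{Err}=\Phi\big(-\sqrt N\,[\beta-\zeta(1-\beta)]\big)+o(1).$$

*(b) For every $\gamma$ and $B$, every algorithm satisfying Assumption 2, run to convergence, has*
$$\mathrm{Err}\ge\Phi\big(-\sqrt N\,[C_1\beta^{3/4}-\zeta/C_1]\big)-o(1).$$

*(c) For $\gamma=\beta^{-1/2}$, IW run to convergence has*
$$\mathrm{Err}\le\Phi\big(-\sqrt N\,[\beta^{3/4}/C_1-\zeta]\big)+o(1).$$

*(d) For every $\gamma$, IW stopped at a sufficiently small fixed time has*
$$\mathrm{Err}\le\Phi\big(-\tfrac12(1-\zeta)\sqrt{N\beta}\big)+o(1).$$

For a fixed target error below $1/2$, the theorem gives the following scalings as $\beta\to0$.

| Method | $N$ needed when $\zeta=0$ | Largest $\zeta$ tolerated for large $N$ |
|---|---|---|
| ERM | $\Theta(\beta^{-2})$ | $\Theta(\beta)$ |
| Best reweighting and best $\gamma$, at convergence | $\Theta(\beta^{-3/2})$ | $\Theta(\beta^{3/4})$ |
| Early-stopped IW | $O(\beta^{-1})$ | every $\zeta<1$ |

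For example, let $2\beta<\zeta<\beta^{3/4}/C_1$ and $\gamma=\beta^{-1/2}$. ERM and IW then drive the same network from the same initialization to zero loss. As $N$ grows, the worst-group error tends to one for ERM and to zero for IW. If instead $\zeta>C_1^2\beta^{3/4}$, every algorithm in (b) ends worse than chance.

## 5 Conclusion

We computed the implicit bias of reweighting algorithms in a nonlinear network that learns features. The weights survive interpolation as a rotation that the training outputs do not reveal. This rotation can amplify a rare group by the fourth root of the imbalance, and no bounded schedule does better by more than a constant factor.

Our results require two layers, a centered activation, the squared loss, small steps and nearly orthogonal inputs. Theorem 6 also requires $\rho<2$, and it takes $n\to\infty$ with $\beta$, $\gamma$ and $B$ fixed. Subsampling sets some weights to zero and is therefore not subject to the ceiling. The Waterbirds experiment lies outside these assumptions, although it orders the three methods as the table does. Whether depth changes the exponent $1/4$ is open.

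## References

Anonymous (n.d.). Understanding overfitting in reweighting algorithms for worst-group performance. Manuscript under double-blind review.

B. Bordelon and C. Pehlevan (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*.

E. Boursier, L. Pillaud-Vivien and N. Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*.

J. Byrd and Z. Lipton (2019). What is the effect of importance weighting in deep learning? *ICML*.

W.-K. Chen, N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280.

L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.

L. Dana, L. Pillaud-Vivien and F. Bach (2025). Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977.

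S. Frei, G. Vardi, P. Bartlett, N. Srebro and W. Hu (2023). Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*.

G. Kini, O. Paraskevas, S. Oymak and C. Thrampoulidis (2021). Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.

K.-W. Lai and V. Muthukumar (2024). Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546.

Z. Li, T. Wang, J. Lee and S. Arora (2022). Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. arXiv:2207.04036.

Y. Lu, W. Ji, Z. Izzo and L. Ying (2022). Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745.

A. Rukhovich, A. Podolskiy and I. Piontkovskaya (2025). Commute your domains: Trajectory optimality criterion for multi-domain learning. arXiv:2501.15556.

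S. Sagawa, P. W. Koh, T. Hashimoto and P. Liang (2020a). Distributionally robust neural networks for group shifts. *ICLR*.

S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang (2020b). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.

A. Saxe, J. McClelland and S. Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.

H. Shimodaira (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90.

J. Sweeney (2026). The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993.

K. A. Wang, N. Chatterji, S. Haque and T. Hashimoto (2022). Is importance weighting incompatible with interpolating classifiers? arXiv:2112.12986.

E. Wigner (1939). On unitary representations of the inhomogeneous Lorentz group. *Annals of Mathematics* 40.

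D. Xu, Y. Ye and C. Ruan (2021). Understanding the role of importance weighting for deep learning. *ICLR*.

R. Zhai, C. Dan, Z. Kolter and P. Ravikumar (2023). Understanding why generalized reweighting does not improve over ERM. *ICLR*. arXiv:2201.12293.

## A Proofs

### A.1 Proof of Proposition 1

The derivative of $y_ip_i$ is positive when $y_ip_i=0$ and nonpositive when $y_ip_i\ge\gamma/\sqrt n$. This gives the coordinate bounds, and hence $\|p\|\le\gamma$.

Let $U(p)=p_0^3/3-\bar Y^\top p$. Then $\nabla U=-r$ and $\nabla^2U=p_0I+pp^\top/p_0\succeq I$. It follows that $U-\min U\le\|r\|^2/2$, and in particular $U(0)-\min U\le\gamma^2/2$. Along (1),

$$\dot U=-p_0\,r^\top\Omega r\le-\tfrac2B(U-\min U).$$

The equality gives the integral bound. The inequality gives $\|p-p^*\|\le\gamma e^{-t/B}$, where $p^*$ minimizes $U$. Since $r$ is Lipschitz in $p$ on the ball of radius $\gamma$, the bounds on $r$, $\dot p$ and $\dot R$ follow. At the minimizer $p_0p=\bar Y$, so $p_0^2(p_0^2-1)=\gamma^2$. ∎

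### A.2 Proof of Theorem 2

**Notation.** Constants $C$ depend only on $\sigma,\tau,\gamma,B$, and we assume $\varepsilon\le1/2$. We drop the neuron index and write $\langle V\rangle$ for the average of $V$ over the $m$ neurons. Put

$$|V|_k=\langle\|V\|^k\rangle^{1/k},\qquad|V|_*=\sup_{\|\xi\|=1}|\xi^\top V|_2 .$$

For scalar $a$ we have $\|\langle aV\rangle\|\le|a|_2|V|_*$.

For each neuron let $z=X^\top w$ and $v=\sigma(z)$. Denote the initial values by $a_0,z_0,v_0$, and set $h=z-z_0$ and $s=\sigma'(z_0)$. The symbol $\odot$ is the entrywise product, and $s^2=s\odot s$. Let

$$F=\langle av\rangle=f(X)/\kappa,\qquad E=Y/\kappa-F,\qquad u=\Omega E/\lambda .$$

One step of training is

$$a^+=a+\eta\,u^\top v,\qquad z^+=z+\eta\,a\,G(\sigma'(z)\odot u).\tag{8}$$

**Lemma 7 (Initialization).** *With probability at least $1-C/n$, the following hold.*

*(a) The empirical second moment matrix of $(a_0,v_0,z_0)$ is within $C\varepsilon$ of*
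$$\begin{pmatrix}\tau^2&0&0\\0&I&\mu I\\0&\mu I&I\end{pmatrix}.$$

*(b) We have $|a_0|_4\le C$, and $|\xi^\top V|_4\le C\|\xi\|$ for all $\xi$ and each $V\in\{z_0,\,v_0,\,s-\mu\mathbf 1,\,s^2-\rho\mathbf 1\}$.*

*(c) For all $i$ and all $\varsigma\in[1/n,1]$, the fraction of neurons with $\operatorname{dist}(z_{0,i},\mathcal K)\le\varsigma$ is at most $C\varsigma$.*

*Proof.* Note that $z_0\sim\mathcal N(0,G)$.

(a) For centered functions $\varphi,\tilde\varphi$ with normalized Hermite coefficients $\varphi_k,\tilde\varphi_k$,
$$\mathbb E\,\varphi(z_0)\tilde\varphi(z_0)^\top=\sum_{k\ge1}\varphi_k\tilde\varphi_kG^{\odot k}.$$
We have $G^{\odot k}-I=(G-I)\odot G^{\odot(k-1)}$. By Schur's inequality, entrywise multiplication by a correlation matrix does not increase the spectral norm. Together with $\mathbb EZ\sigma(Z)=\mu$, this proves the claim for expectations. The sampling error has mean square Frobenius norm at most $Cn^2/m$, so it exceeds $1/n$ with probability at most $C/n$.

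(b) We use the following case of Theorem 1 of Chen et al. (2015). If $G$ has unit diagonal and $G\preceq2I$, then for nonnegative functions $H_i$,
$$\mathbb E\prod_iH_i(z_{0,i})\le\prod_i\big(\mathbb EH_i(Z)^2\big)^{1/2}.$$
Each $V_i$ is a centered sub-Gaussian function of $z_{0,i}$. Hence $\mathbb Ee^{\xi^\top V}\le e^{C\|\xi\|^2}$, and so $\mathbb E(\xi^\top V)^4\le C\|\xi\|^4$. Also
$$\mathbb E\|\langle V^{\otimes4}\rangle-\mathbb EV^{\otimes4}\|_F^2\le Cn^4/m\le C/n .$$
Markov's inequality gives the bound for all $\xi$ at once. Chebyshev's inequality handles $a_0$.

(c) By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2ne^{-2m/n^2}$ the empirical distribution function of every $z_{0,i}$ is uniformly within $1/n$ of $\Phi$. ∎

From now on we work on this event, which does not depend on the algorithm.

**Step 1: two basic estimates.** By Assumption 1, for all $\tilde h\in\mathbb R^n$ and $\varsigma\in(0,1]$,

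$$|\sigma'(z_{0,i}+\tilde h_i)-s_i|\le C\big(\mathbf 1\{\operatorname{dist}(z_{0,i},\mathcal K)\le\varsigma\}+|\tilde h_i|/\varsigma\big).\tag{9}$$

Take $\varsigma=n^{-2/5}$. Let $n_{\mathcal K}$ count the indices at which the indicator is one, and put $J=n^{-2/5}\sqrt{n_{\mathcal K}}$. Lemma 7(c) gives $\langle J^4\rangle\le n^{-8/5}\,n\langle n_{\mathcal K}\rangle\le C$, and (9) gives

$$n^{-1/2}\|\sigma'(z_0+\tilde h)-s\|\le C\varepsilon\,(J+\|\tilde h\|).\tag{10}$$

Next let $\Lambda(t)=\sum_{t'<t}\eta\|u(t')\|$. Since $\|v-v_0\|\le C\|h\|$, Lemma 7(b) bounds $|\xi^\top v|_4$ and $|\xi^\top z|_4$ by $C(1+|h|_4)\|\xi\|$. By (8),
$$|a^+-a|_4+|h^+-h|_4\le C\eta\|u\|(1+|a|_4+|h|_4).$$
Therefore, for unit $\xi$,

$$|a|_4+|h|_4+|\xi^\top v|_4+|\xi^\top z|_4\le Ce^{C\Lambda(t)}.\tag{11}$$

**Step 2: solving the surrogate.** Let $\Sigma=I+pp^\top/(1+p_0)$, so that $\Sigma p=p_0p$ and $\Sigma^2=I+pp^\top$. Using $\dot p_0=p^\top\dot p/p_0$, direct substitution gives

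$$\dot p+Ap=\Sigma\dot p/p_0,\qquad\dot\Sigma+\Sigma A^\top=\dot pp^\top/p_0 .$$

Define

$$\bar u=\frac{\dot p}{\sqrt\rho\,p_0},\qquad\bar a=p_0a_0+\frac{(Rp)^\top v_0}{\sqrt\rho},\qquad\bar v=\sqrt\rho\,a_0p+\Sigma R^\top v_0 .$$

The two identities show that $\dot{\bar a}=\bar u^\top\bar v$ and $\dot{\bar v}=\rho\bar a\bar u$. Hence $\bar v=v_0+\rho b$, where $b(t)=\int_0^t\bar a\bar u$.

Put $\bar F=\lambda p_0p/\sqrt\rho$. Then (1) says that $\bar u=\Omega(Y/\kappa-\bar F)/\lambda$. Proposition 1 and Lemma 7(b) give

$$\|\bar u\|\le Ce^{-t/B},\qquad\|\bar u\|_\infty\le Cn^{-1/2},\qquad|\bar a|_4+|\bar v|_*\le C.$$

By Lemma 7(a), the following hold up to errors of norm $C\varepsilon$:

$$\langle\bar a\bar v\rangle\approx\bar F,\qquad\langle\bar v\bar v^\top\rangle\approx I+\lambda pp^\top,\qquad\langle\bar av_0\rangle\approx\frac{Rp}{\sqrt\rho},\qquad\langle\bar az_0\rangle\approx\frac{\mu Rp}{\sqrt\rho}.\tag{12}$$

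Within a step $\Omega$ is constant, so $\bar u$, $\bar a$ and $\bar v$ are Lipschitz in time in $|\cdot|_2$. The increments of $\bar a$ and $b$ over a step are therefore $\eta\bar u^\top\bar v$ and $\eta\bar a\bar u$, up to $C\eta^2$ in $|\cdot|_2$.

**Step 3: a finite horizon.** Fix $T\in\eta\mathbb N$, and let $C_T$ denote constants that may also depend on an upper bound for $T$. Put
$$\Delta=|a-\bar a|_2+|h-s\odot b|_2,\qquad\Delta(0)=0 .$$
Consider a time $t\le T$ such that $\|F-\bar F\|\le1$ at all earlier steps. Then $\Lambda(t)\le C_T$, so the quantities in (11) are at most $C_T$.

Decompose

$$v-\bar v=\big[\sigma(z)-\sigma(z_0+s\odot b)\big]+\big[\sigma(z_0+s\odot b)-v_0-s^2\odot b\big]+(s^2-\rho\mathbf 1)\odot b .$$

- The first term is at most $C\Delta$ in $|\cdot|_2$.
- For the second, let $\hat a=\int_0^T|\bar a|$, so that $\|b\|_\infty\le C\hat an^{-1/2}$. Integrating (10) along the segment from $0$ to $s\odot b$ bounds its norm by $C\varepsilon\hat a(J+\hat a)$. This is at most $C_T\varepsilon$ in $|\cdot|_2$.
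- The inner product of the third with a unit vector $\xi$ is $\int_0^t\bar a\,(\xi\odot\bar u)^\top(s^2-\rho\mathbf 1)$. By Hölder's inequality and Lemma 7(b), this is at most $C_Tn^{-1/2}$ in $|\cdot|_2$.

The last argument also applies to $(s-\mu\mathbf 1)\odot b$. We conclude that

$$|v-\bar v|_*+|z-z_0-\mu b|_*\le C_T(\Delta+\varepsilon).\tag{13}$$

Since $F-\langle\bar a\bar v\rangle=\langle(a-\bar a)v\rangle+\langle\bar a(v-\bar v)\rangle$, (12) and (13) give

$$\|F-\bar F\|+\|u-\bar u\|\le C_T(\Delta+\varepsilon).\tag{14}$$

Suppose that $\|F-\bar F\|\le1$ also holds at time $t$. Up to $C\eta^2$, the increment of $a-\bar a$ is $\eta[(u-\bar u)^\top v+\bar u^\top(v-\bar v)]$. Likewise, the increment of $h-s\odot b$ is $\eta$ times

$$a(G-I)(\sigma'(z)\odot u)+a\,\sigma'(z)\odot(u-\bar u)+(a-\bar a)\,\sigma'(z)\odot\bar u+\bar a\,(\sigma'(z)-s)\odot\bar u .$$

By (10), the last term has norm at most $C\varepsilon|\bar a|(J+\|h\|)$. Using (11), (13) and (14), we obtain
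$$\Delta(t+\eta)\le\Delta(t)+C_T\eta(\Delta(t)+\varepsilon).$$

Gronwall's inequality gives $\Delta\le C_T\varepsilon$. For small $\varepsilon$, (14) then shows inductively that $\|F-\bar F\|\le1$ up to time $T$. So (13) and (14) are at most $C_T\varepsilon$ on the whole horizon.

From now on, take $\varepsilon$ so small that each bound $C_T\varepsilon$ is at most $e^{-T/B}$. Then $\|E(t)\|\le Ce^{-t/B}$ for $t\le T$ and $\Lambda(T)\le C$, with $C$ independent of $T$.

**Step 4: all later times.** By (8), $E^+=E-\eta\Theta u$, where

$$\Theta=\langle vv^\top\rangle+\langle a^+a\,\tilde DGD\rangle,\qquad D=\operatorname{diag}\sigma'(z),\qquad\tilde D=\int_0^1\operatorname{diag}\sigma'\big(z+\vartheta(z^+-z)\big)\,d\vartheta .$$

We compare $\Theta$ with the fixed symmetric matrix
$$\Theta_*=\langle v(T)v(T)^\top\rangle+\langle a(T)^2\operatorname{diag}(s^2)\rangle .$$
By (11)–(13), $\frac12I\preceq\Theta_*\preceq CI$ for small $\varepsilon$.

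Let $l\in(0,1]$ be a small constant, and suppose that $t\ge T$ and $\Lambda(t+\eta)-\Lambda(T)\le l$. By Step 1, the values of $a$ and $z$ at times $t$ and $t+\eta$ are within $Cl$ of their values at $T$ in $|\cdot|_4$. Also
$$|h_i(T)|_2\le\Delta(T)+C|b_i(T)|_2\le C_T\varepsilon\le l$$
for small $\varepsilon$. Apply (9) and Lemma 7(c) with $\varsigma=l^{2/3}$, which exceeds $1/n$ for small $\varepsilon$. This gives
$$|D_{ii}-s_i|_2+|\tilde D_{ii}-s_i|_2\le Cl^{1/3}\quad\text{for every }i.$$
Replacing $G$ by $I$ changes $\Theta$ by at most $C\varepsilon$ and makes its second term diagonal. Hence $\|\Theta-\Theta_*\|\le Cl^{1/3}$.

For $\mathcal V=E^\top\Theta_*^{-1}E$, it follows that

$$\mathcal V^+-\mathcal V\le-\eta\Big(\frac2{\lambda B}-Cl^{1/3}-C\eta\Big)\|E\|^2\le-\frac\eta C\,\mathcal V,$$

once $l$ and $\eta$ are small. The choice of $l$ does not depend on $T$.

If this inequality holds at all steps in $[T,t)$, then $\|E(t')\|\le Ce^{-T/B}e^{-(t'-T)/C}$ for $T\le t'\le t$. Consequently $\Lambda(t+\eta)-\Lambda(T)\le Ce^{-T/B}$, which is at most $l$ for large $T$. By induction, the inequality holds at every step.

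Thus the residual decays exponentially and $\Lambda(\infty)\le C$, so the parameters converge. After time $T$, both $F$ and $\bar F$ stay within $Ce^{-T/B}$ of $Y/\kappa$. Since $\kappa\le C\sqrt n$ and $\kappa\bar F=\sqrt n\,p_0p/\gamma$, part (i) follows by choosing first $T$ large and then $\varepsilon_0$ small.

**Step 5: test points.** Define $\hat c=\frac{\kappa\rho}\mu G^{-1}\langle az\rangle$. For $t\le T$, use (12), (13) and $b=(\bar v-v_0)/\rho$. Up to errors of norm $C_T\varepsilon$,

$$\langle az\rangle\approx\langle\bar az_0\rangle+\mu\langle\bar ab\rangle\approx\frac\mu\rho\Big(\bar F+\frac{\rho-1}{\sqrt\rho}Rp\Big)=\frac\mu{\kappa\rho}\,c(t).$$

After time $T$, both sides move by at most $Ce^{-T/B}$. So $\|\hat c-c(t)\|\le\delta\sqrt n$ for all $t$, with the same order of choices.

For a unit vector $x$, let $\xi=G^{-1}X^\top x$. Then $\|\xi\|$ and $\|\Pi x\|$ are at most $2\|X^\top x\|$, and

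$$w^\top x=\xi^\top z+\sqrt{1-\|\Pi x\|^2}\,Z .$$

By Assumption 2, the Gaussian variables $Z$ of different neurons are independent of each other and of the trajectory of all $(a,z)$.

The function $o\mapsto\mathbb E\sigma(o+Z)$ vanishes at zero and has derivative $\mu$ there. Its second derivative $\mathbb EZ\sigma'(o+Z)$ is bounded. Since $\sigma$ is Lipschitz,

$$\big|\mathbb E_\perp\sigma(w^\top x)-\mu\,\xi^\top z\big|\le C\big((\xi^\top z)^2+\|\Pi x\|^2\big).$$

Multiply by $\kappa|a|$, average over neurons and use (11). This shows that $\mathbb E_\perp f(x)$ is within $C\kappa\|X^\top x\|^2$ of $\kappa\mu\,\xi^\top\langle az\rangle=\frac{\mu^2}\rho\hat c^\top X^\top x$. The conditional variance of $f(x)$ is at most $C\kappa^2\langle a^2\rangle/m$. This proves (4). ∎

### A.3 Proof of Corollary 3

Choose $B$ so that all group weights $g_k\in[e^{-\nu}g_k^{(0)},1]$ give sample weights allowed by Assumption 2. Consider the algorithm that follows Group DRO, but freezes its weights just before they would first leave this range. Theorem 2 applies to it.

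By part (i), $\hat{\mathcal R}_{q^{(t)}}(f^{(t)})$ is uniformly within $C\delta$ of $r^\top\Omega r/(2\gamma^2)$, and both decay exponentially. By Proposition 1, the latter has integral at most $1/4$. Hence $\sum_t\eta\hat{\mathcal R}_{q^{(t)}}(f^{(t)})\le1/2$ for small $\delta$ and $\eta$.

The group risks are bounded, so $\nu\eta\hat{\mathcal R}_k\le1$ for small $\eta$. The normalizer in the update then satisfies
$$\sum_kg_ke^{\nu\eta\hat{\mathcal R}_k}\le1+2\nu\eta\hat{\mathcal R}_q\le e^{2\nu\eta\hat{\mathcal R}_q}.$$
Multiplying over steps, every proposed weight is at least $e^{-\nu}g_k^{(0)}$. So the weights are never frozen. ∎

### A.4 Proof of Theorem 4

Equations (1) and (2) are equivariant under sign changes of coordinates, so we may take all $y_i=1$. Write $\bar y=\gamma/\sqrt n$ and $S=\|p\|^2$. Identities between derivatives hold for almost every $t$.

**Step 1: the norm of $p$ cannot oscillate much.** Let $O=\{i:p_i>\bar y/p_0\}$. By (1), coordinates in $O$ decrease and the others do not. Hence $S=S_+-S_-$, where $S_\pm(0)=0$ and

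$$\dot S_+=\sum_{i\notin O}2p_i\dot p_i\ge0,\qquad\dot S_-=-\sum_{i\in O}2p_i\dot p_i\ge0 .$$

Define

$$d_i=\Big(p_i^2-\frac{\bar y^2}{p_0^2}\Big)_+,\quad D_1=\sum_id_i,\quad D_2=\sum_{i,j}\min(d_i,d_j),\quad k=\frac{|O|\,\bar y^2}{p_0^4},\quad H=D_1-\frac{\bar y^2}{4p_0^4}D_2 .$$

Since $p_0^2\ge\sum_{i\in O}p_i^2=D_1+kp_0^2$, we have $k\le1$ and $D_1\le(1-k)p_0^2$. Also $D_2\le|O|D_1$. It follows that $H\ge0$, and that

$$k':=\frac{\bar y^2D_2}{2p_0^6}\in\Big[0,\frac{k(1-k)}2\Big].$$

For $i\in O$ we have $\dot d_i=2p_i\dot p_i+\bar y^2\dot S/p_0^4$. For $i,j\in O$, both $\dot p_i$ and $\dot p_j$ are negative, so
$$\tfrac{d}{dt}\min(d_i,d_j)\ge2p_i\dot p_i+2p_j\dot p_j+\bar y^2\dot S/p_0^4 .$$
A term with an index outside $O$ is at its minimum value zero, so its derivative vanishes. Therefore

$$\dot D_1=-\dot S_-+k\dot S,\qquad\dot D_2\ge|O|\,(-2\dot S_-+k\dot S).$$

Differentiating the factor $p_0^{-4}$ in $H$ contributes $k'\dot S$. Altogether,

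$$\dot H\le\Big(k-\frac{k^2}4+k'\Big)\dot S_+-\Big(1+\frac k2-\frac{k^2}4+k'\Big)\dot S_-\le\frac34\dot S_+-\dot S_-,$$

where we used $\frac32k-\frac34k^2\le\frac34$. Since $H(0)=0$ and $H\ge0$, we get $S_-\le\frac34S_+$. Thus

$$p_0^2\ge1+S_+/4 .\tag{15}$$

**Step 2: the variation of each coordinate.** Let $\ell_i(t)=\int_0^t|\dot p_i|$. The function $(p_i-\bar y/p_0)_+$ starts at zero and is nonnegative. Integrating its derivative gives
$$\int_0^t\mathbf 1_{i\in O}\,|\dot p_i|\le\int_0^t\mathbf 1_{i\in O}\,\frac{\bar y\,\dot S_+}{2p_0^3}.$$
The left side is the total decrease of $p_i$. Hence

$$\ell_i\le p_i+\int_0^t\mathbf 1_{i\in O}\,\bar y\,p_0^{-3}\,dS_+ .$$

By (15) and $\int_0^\infty(1+x/4)^{-3/2}dx=8$, we have $\ell_i\le9\bar y$.

Next, $\bar y\sqrt{|O|}=\sqrt k\,p_0^2\le p_0^2$. Minkowski's inequality and (15) give
$$\|\ell\|\le\|p\|+\int_0^tp_0^{-1}\,dS_+\le\|p\|+8(p_0-1).$$
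In summary,

$$\ell_i\le9\bar y,\qquad1+\|\ell\|^2\le81\,p_0^2 .\tag{16}$$

**Step 3: the rotation.** Let $\epsilon_*=648^{-2}$ and $K_j=(1+\epsilon_*)^{j/2}$. Cut $[0,\infty]$ at the first times $t_j$ at which $1+\|\ell\|^2=K_j^2$. This gives finitely many blocks, the last of which ends at $\infty$.

Consider the block starting at $t_j$. Let $\ell'$ be the value of $\ell$ at its end, and let $\ell''=\ell'-\ell(t_j)$. All these vectors are nonnegative, so

$$\|\ell''\|^2\le\|\ell'\|^2-\|\ell(t_j)\|^2\le\epsilon_*K_j^2,\qquad\|\ell'\|\le2K_j .$$

On the block we have $p_0\ge K_j/9$ and $0\le p_i\le\ell_i'$. With absolute values and inequalities taken entrywise,

$$\int_{\text{block}}|A|\,dt\le W_j:=81K_j^{-2}\big(\ell'\ell''^\top+\ell''\ell'^\top\big).$$

Then $\|W_j\|\le324\sqrt{\epsilon_*}=1/2$. For a standard basis vector $e_i$, (16) gives $\|W_je_i\|\le2187\,\bar y/K_j$.

Let $R_j$ be the propagator of (2) over the block. Its expansion in iterated integrals gives $|R_j-I|\le W_j+W_j^2+\cdots$ entrywise. Hence $\|R_je_i-e_i\|\le2\|W_je_i\|$. Since $R$ is the product of the orthogonal matrices $R_j$,

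$$\|R^\top e_i-e_i\|=\|Re_i-e_i\|\le\sum_j\|R_je_i-e_i\|\le4374\,\bar y\sum_{j\ge0}K_j^{-1}=:C_0\bar y .$$

Taking the inner product of $R^\top e_i-e_i$ with $Y$ proves (5).

By (5), the average of $|(RY)_i|$ over $\mathcal D$ is at most $1+C_0\gamma$. By Cauchy–Schwarz and $\|RY\|=\sqrt n$, it is also at most $\beta^{-1/2}$. Now (6) follows from (3), the bound $\chi\le(\rho-1)\min\{1,\gamma^{-1/2}\}$, and the fact that a minimum is at most the geometric mean. ∎

### A.5 Proof of Theorem 5

Let $\gamma_1=\gamma\sin\phi$, $\gamma_2=\gamma\cos\phi$ and $r_k=\gamma_k-p_0P_k$. Then $\dot P_k=\bar\omega_kp_0r_k$.

**The shape of the path.** The lead $L=P_1/\gamma_1-P_2/\gamma_2$ and the majority residual satisfy

$$\dot L=-\bar\omega_1p_0^2L+(\bar\omega_1-\bar\omega_2)\,p_0r_2/\gamma_2,\qquad\dot r_2=-(p_0^2+P_2^2)\,\bar\omega_2r_2-P_1P_2\,\bar\omega_1r_1 .$$

Suppose that $r_2$ has a first zero $t_0$. The first equation gives $L(t_0)>0$, and hence $r_1(t_0)<0$. Also $P_1,P_2>0$ at $t_0$. The second equation then makes the left derivative of $r_2$ positive at $t_0$, a contradiction. So $r_2>0$ and $L>0$ for all $t>0$.

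The path is therefore a graph $P_1=\Gamma(P_2)$, and $L>0$ says that $\Gamma(P_2)>P_2\tan\phi$ between its endpoints. It also gives $r_1/r_2<\tan\phi$, so

$$\Gamma'=\frac{\bar\omega_1r_1}{\bar\omega_2r_2}<w\tan\phi .$$

Measure angles from the $P_2$ axis. Then $\mathcal A$ is a bounded region of positive area in the sector between $\phi$ and $\phi_w=\arctan(w\tan\phi)$.

**The angle.** In the plane, the matrices $A(t)$ commute. By (2), $R$ turns $Y_2$ toward $Y_1$ by the angle

$$\int\frac{P_1\,dP_2-P_2\,dP_1}{p_0(1+p_0)} .$$

This form vanishes along rays through the origin, and its exterior derivative is $p_0^{-3}\,dP_1\wedge dP_2$. By Green's theorem, the angle equals $\psi$. Since $Y/\sqrt n=Y_1\sin\phi+Y_2\cos\phi$, (3) gives the formulas for $\bar c_1$ and $\bar c_2$.

The integral of $p_0^{-3}$ over a full sector equals its opening angle. Hence $\phi<\phi+\psi<\phi_w$, which means that
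$$1<\frac{\tan(\phi+\psi)}{\tan\phi}<w .$$
The ratio $\bar c_1/\bar c_2$ lies strictly between $1$ and this quotient. Also $1\le\bar c_2\le1+\chi\le\rho$.

**Importance weighting.** Now $w=(1-\beta)/\beta\ge3$, $\gamma\ge2$, $\gamma_1=1$ and $\gamma_2=\sqrt w$. Since $(p_0^*)^2\le1+\gamma$,
$$P_2(\infty)^2\ge\frac{\gamma^2-1}{1+\gamma}\ge1 .$$
Whenever $P_2\le1$ and $P_1\le1/4$, we have $p_0<3/2$ and
$$\Gamma'\ge\sqrt w\,(1-p_0P_1)>1 .$$
Thus $\Gamma(P_2)\ge\min\{P_2,1/4\}$ on $[0,1]$.

The region $\{0\le P_1\le\Gamma(P_2)\}$ therefore contains the rectangle $[0,\frac14]\times[\frac12,1]$, over which $p_0^{-3}$ has integral at least $1/27$. The integral over the whole region is at most $\phi+\psi$, so $\phi+\psi\ge1/27$. Using $p_0^*\le\sqrt{2\gamma}$,

$$\bar c_1\ge\frac{\rho-1}{\lambda\sqrt{2\gamma}}\cdot\frac{\sin(1/27)}{\sqrt\beta}\ge\frac{\rho-1}{40\lambda}\,\beta^{-1/4}.\qquad∎$$

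### A.6 Proof of Theorem 6

**The error formula.** Let $\Xi=(\xi_1,\dots,\xi_n)$ collect the training noise. We have $\mathbb E\|\Xi^\top\Xi-I\|_F^2\le n^2/(d-2)\to0$ and $n\alpha^2=\sqrt{Nn/d}\to0$. So $\|G-I\|\to0$ in probability, and Theorem 2 applies with $\|\hat c-c(t)\|=o(\sqrt n)$.

For a fresh sample $(x,y)$ from group $k$,
$$\mathbb E_x\|X^\top x\|^2\le n\alpha^4+n/(d-2)=O(n/d).$$
The right side of (4) thus has mean $O(n^{3/2}/d+\sqrt{n/m})=o(\sqrt{n/d})$.

Let $k'$ be the other group. Since $\bar x_1^\top\bar x_2=-\zeta$,

$$\sqrt{\frac dn}\;y\sum_i\hat c_i\langle x_i,x\rangle=\frac{\sqrt N}n\Big(\sum_{i\in\mathcal D_k}y_i\hat c_i-\zeta\sum_{i\in\mathcal D_{k'}}y_i\hat c_i\Big)+(1-\alpha^2)\sqrt{\frac dn}\;y\,\xi^\top\Xi\hat c .$$

The last term is $(1+o(1))\|\hat c\|/\sqrt n$ times an asymptotically standard Gaussian variable. Define

$$M_k=\frac{\sum_{i\in\mathcal D_k}y_ic_i(t)}{\sqrt n\,\|c(t)\|}.$$

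Suppose that $\|c(t)\|/\sqrt n$ is bounded away from zero. Applying Markov's inequality to the remainder in (4), the error on group $k$ is

$$\Phi\big(-\sqrt N\,[M_k-\zeta M_{k'}]\big)+o(1).\tag{17}$$

At $t=\infty$ this condition holds, because $\chi\le\rho-1$ gives $2-\rho\le\|c\|/\sqrt n\le\rho$.

**(a)** Here $c$ is a positive multiple of $Y$, so $M_1=\beta$ and $M_2=1-\beta$. The minority is the worst group.

**(b)** By (6), $M_1\le C'\beta^{3/4}$, where $C'$ depends only on $\rho$. Also
$$M_1+M_2=\frac{Y^\top c}{\sqrt n\,\|c\|}\ge\frac{2-\rho}\rho .$$
Therefore
$$M_1-\zeta M_2=(1+\zeta)M_1-\zeta(M_1+M_2)\le2C'\beta^{3/4}-\zeta\,\frac{2-\rho}\rho .$$
Now apply (17) to the minority.

**(c)** Theorem 5 gives $M_1\ge\frac{\rho-1}{40\lambda\rho}\beta^{3/4}$. It also gives $\bar c_1/\bar c_2<(1-\beta)/\beta$, so $M_1<M_2\le1$. The minority is therefore the worst group, and $M_1-\zeta M_2\ge M_1-\zeta$.

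**(d)** For IW, the planar system does not depend on $n$. As $t\downarrow0$, we have $p(t)/t\to\Omega\bar Y$ and $R(t)\to I$. The direction of $c(t)$ thus tends to that of $\Omega Y$, for which
$$M_1=M_2=\sqrt{\beta(1-\beta)}>\tfrac12\sqrt\beta .$$
At a sufficiently small fixed $t>0$, rounded up to the next step, $\|c(t)\|/\sqrt n$ is bounded away from zero, and both brackets in (17) exceed $\frac12(1-\zeta)\sqrt\beta$. ∎
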